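# The order of balance needed in comparative clinical trials with many covariates: when ethical allocation costs no information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the sequential allocation of $n$ patients to two treatments under the linear homoscedastic model with $d$ independent categorical covariates, treatment/covariate interactions, and interactions among covariates up to order $k$. The parameters may outnumber the patients. We determine which covariate balance is needed to retain, under every prior, the information of complete randomization. The answer changes at each power of $d$. If $d^{k-1-r}\ll n\ll d^{k-r}$, a target allocation loses no information if and only if every score built from interactions of order at most $r$ has asymptotically the same distribution in the two arms. Sufficiency extends to covariate-adjusted response-adaptive designs and, when these remain randomized, to Bayes and minimax risks. For $n\gg d^{k-1}$ no covariate balance is needed. A ranked biased coin is then both the most ethical and the most informative design with a prescribed overall allocation ratio. This threshold cannot be lowered.

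## 1. Introduction

When the better treatment depends on the patient's profile, an ethical allocation makes the two arms differ in their covariates, whereas optimal design theory asks that they be alike. Covariate-adjusted response-adaptive (CARA) procedures [16] negotiate between these demands. Baldi Antognini and Zagoraiou [2] made the conflict explicit for the model with all interactions. There the $D$-efficiency is the product of the factors $4\pi(1-\pi)$ over the strata, so every skewed stratum is paid for. They derived compound optimal targets and a design converging to them. Related results link the required type of balance to the interactions in the model [1], and quantify the trade-off for continuous covariates [12].

That theory keeps the model fixed as the trial grows. Yet twenty binary covariates with their pairwise interactions already give 422 parameters. Such a trial cannot be assumed to learn its target, and it is not clear which imbalances harm it.

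The literature on contextual bandits suggests that some do not. Diverse covariates make greedy allocation rate optimal [3], or Bayes optimal up to factors depending on the diversity [14]. The closest result is due to Singhvi, Zou and Bhattacharjee [15]. For linear bandits with an isotropic Gaussian prior and a horizon proportional to the dimension, they show that all policies learn at the same speed, so that the greedy policy is asymptotically Bayes optimal. Cytrynbaum [4] studies a different question, namely the limits of balancing for estimating an average effect.

With interactions among covariates, the equivalence of all policies can fail. We show that it is the last step of a hierarchy, valid for arbitrary priors, and we identify every step. For $k=3$ the hierarchy is as follows.

| Sample size | What must have the same distribution in both arms |
|---|---|
| $1\ll n\ll d$ | every score made of main effects and pairwise interactions |
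| $d\ll n\ll d^2$ | every score made of main effects |
| $d^2\ll n$ | nothing |

An allocation matters only insofar as the responses of some patients are more uncertain than those of others. Uncertainty that varies with a score $s$ of order $r$ arises from terms $s\cdot h$, with $h$ unknown and of order $k-r$. Such a term has about $d^{k-r}$ parameters, and a much larger trial resolves it almost at once. The main work is to prove that no prior, however sparse or dependent, produces any other obstruction.

Section 2 gives the notation and Section 3 the hierarchy. Section 4 treats the precision of the estimates. Section 5 introduces the ranked biased coin design, and Section 6 discusses the scope of the results. The longer proofs are in the Appendix.

The proofs borrow Lindeberg replacement for mutual information [9] and the device of revealing a little side information [6, 7, 11]. The key Lemma A.1 is related in spirit to the decompositions of polynomials in [5, 8], but is proved directly.

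## 2. The linear model with many covariates

Let $Z=(Z^1,\dots,Z^d)$ have independent categorical components. Each has at least two levels, and each level has probability at least $p_0>0$. We write $P[u]$, $\operatorname{Cov}(u,v)$ and $\|u\|$ for the mean, covariance and $L^2$ norm under the law $P$ of $Z$.

Let $H_r$ be the linear span of the functions of at most $r$ covariates. Its elements are called *scores of order $r$*. We use the hypercontractive inequality [13, Chapter 10]:
$$P[|u|^m]^{1/m}\le C(m,k,p_0)\|u\|,\qquad u\in H_k,\ m\ge2. \tag{2.1}$$

The profiles $Z_1,Z_2,\dots$ are i.i.d. with law $P$. Let $\delta_t=1$ or $0$ according as patient $t$ receives $A$ or $B$. The response is
$$Y_t=\delta_tg_A(Z_t)+(1-\delta_t)g_B(Z_t)+e_t,\qquad g=(g_A,g_B)\in H_k^2,$$
with independent standard normal errors. Larger responses are better, and $\theta=g_A-g_B$. The parameter $g$ has an arbitrary prior with $E\|g\|^4\le R^4$.

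Let $\mathcal F_t$ be the history of the first $t$ patients. A *design* assigns $A$ with probability $\varphi_t(Z_t)$, where the function $\varphi_t$ is $\mathcal F_{t-1}$-measurable. It is *$\varepsilon$-randomized* if $\varepsilon\le\varphi_t\le1-\varepsilon$ for all $t$.

All limits are taken as $n\to\infty$. The number $d$, the law $P$, the prior and the design may depend on $n$ in any way, while $k,p_0,R,\varepsilon$ are fixed. Constants $C$ do not depend on $n$, and $a\ll b$ means $a/b\to0$.

The overall allocation ratio is prescribed by a *schedule*, a fixed measurable function $\rho:[0,1]\to[0,1]$. The usual one is $\rho\equiv1/2$. Let $\rho_t$ be the average of $\rho$ on $[(t-1)/n,t/n]$. A design *follows* $\rho$ if
$$\max_{t\le n}\frac1n\Big|\sum_{s\le t}(\delta_s-\rho_s)\Big|\to0\quad\text{in probability}.$$
This restricts how many patients receive $A$, but not which ones. The benchmark is complete randomization, $\varphi_t\equiv\rho_t$, whose characteristics carry the superscript $\circ$.

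Write $\hat\theta_{\mathcal G}=E[\theta\mid\mathcal G]$ and $\hat\theta_t=\hat\theta_{\mathcal F_t}$. We consider three criteria:
$$\Phi_I=\frac1nI(g;\mathcal F_n),\qquad V_t=E\|\theta-\hat\theta_t\|^2,\qquad \Phi_E=\frac1n\sum_{t=1}^nE[\delta_t\theta(Z_t)].$$
Here $I$ is mutual information, so $\Phi_I$ is Lindley's criterion [10], the Bayesian form of $D$-optimality. The risk $V_t$ corresponds to the trace criteria. Up to an additive constant, $\Phi_E$ is the expectation of the ethical criterion of [2].

## 3. Inferential optimality and the order of balance

For a function $\varphi$ with values in $[0,1]$, let
$$b_r(\varphi)=\sup\{|\operatorname{Cov}(\varphi,\Psi(s))|:\ s\in H_r,\ \|s\|\le1,\ \Psi\text{ is 1-Lipschitz}\}.$$
This equals $P[\varphi]P[1-\varphi]$ times the largest Wasserstein distance between the distributions of a normalized score in the two arms. A design is *balanced of order $r$* if
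$$\frac1n\sum_{t=1}^nE\,b_r(\varphi_t)\to0 .$$
Since $b_0=0$, every design is balanced of order $0$.

A *target allocation* is a design with $\varphi_t=\pi$ for a nonrandom function $\pi$ whose mean $P[\pi]=\rho$ is a fixed constant.

**Theorem 3.1.** *Let $0\le r\le k-1$.*

*(i) Let $n\gg d^{k-1-r}$. If a design follows $\rho$ and is balanced of order $r$, then $\Phi_I-\Phi_I^\circ\to0$.*

*(ii) Let $n\ll d^{k-r}$. If a target allocation is not balanced of order $r$, then there are priors with $E\|g\|^4$ bounded for which $\liminf(\Phi_I-\Phi_I^\circ)<0$.*

*Hence, for $d^{k-1-r}\ll n\ll d^{k-r}$, a target allocation is asymptotically as informative as complete randomization under all such priors if and only if it is balanced of order $r$.*

*Proof.* For (i), see Appendix A.2.

For (ii), pass to a subsequence with normalized scores $s\in H_r$ and 1-Lipschitz functions $\Psi$ such that $|\operatorname{Cov}(\pi,\Psi(s))|$ stays away from zero. Along a further subsequence, the signed measures $P[(\pi-\rho)1\{s\in\cdot\}]$ converge weakly to some $\nu$. The bounded second moments and the Arzelà–Ascoli theorem give $\nu\ne0$.

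The second derivative of $\log(1+x^2)$ is integrable, and its Fourier transform is proportional to $|\omega|e^{-|\omega|}$. Its convolution with $\nu$ therefore cannot vanish identically. So there is $a\in\mathbb R$ with
$$c=\tfrac12\int\log\{1+(x-a)^2\}\,d\nu(x)\ne0 .$$

Choose a standardized contrast $\chi_j$ for each covariate. Put $\chi_S=\prod_{j\in S}\chi_j$ and $q=\binom d{k-r}\gg n$. With independent standard normal $\xi_S$, take
$$h=q^{-1/2}\sum_{|S|=k-r}\xi_S\chi_S,\qquad g_A=(s-a)h,\qquad g_B=0 .$$
By (2.1), $E\|g\|^4$ is bounded. If $K$ is the covariance kernel of $h$, then $n\Phi_I=\frac12E\log\det(\mathrm{Id}+M)$, where
$$M_{tt'}=\delta_t\delta_{t'}\{s(Z_t)-a\}\{s(Z_{t'})-a\}K(Z_t,Z_{t'}).$$

For $t\neq t'$ we have $EK(Z_t,Z_{t'})^2=1/q$. The Cauchy–Schwarz inequality and (2.1) give $EM_{tt'}^2\le C/q$. The off-diagonal part of $M$ thus has expected nuclear norm at most $Cn\sqrt{n/q}=o(n)$. It may be dropped, since $M\mapsto\log\det(\mathrm{Id}+M)$ is 1-Lipschitz for that norm on nonnegative definite matrices.

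Moreover, $K(Z,Z)$ has mean one, and variance $O(1/d)$ by the Efron–Stein inequality. Therefore
$$\Phi_I=\tfrac12P[\pi\log\{1+(s-a)^2\}]+o(1).$$
The same holds for $\Phi_I^\circ$ with $\rho$ in place of $\pi$, so $\Phi_I-\Phi_I^\circ\to c$. If $c>0$, exchange $g_A$ and $g_B$ to obtain the limit $-c$. ∎

**Example 3.1.** The orders of balance are distinct, and each permits substantial personalization. Let the covariates be uniform on $\{-1,1\}$, with $d\to\infty$. Draw a generic effect of order $r+1$,
$$\theta=q^{-1/2}\sum_{|S|=r+1}\xi_S\prod_{j\in S}z^j,\qquad q=\binom d{r+1},$$
and consider the target $\pi=1/(1+e^{-\theta})$, whose mean tends to $1/2$.

For fixed $(s,\Psi)$, the covariance $\operatorname{Cov}(\pi,\Psi(s))$ is a centered, $q^{-1/2}$-Lipschitz function of the normal vector $\xi$. Its modulus exceeds $\eta$ with probability at most $2e^{-q\eta^2/2}$. The centered functions $\Psi(s)$ that define $b_r$ have an $\eta$-net in $L^1(P)$ of size $e^{O(d^r)}$. Hence $b_r(\pi)\to0$ in probability. On the other hand, $\operatorname{Cov}(\pi,\theta)$ tends to a positive constant, so $b_{r+1}(\pi)$ does not vanish.

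## 4. The precision of the estimates

Equal information does not by itself give equal precision. For a $\sigma$-field $\mathcal G$, let $Q_{\mathcal G}$ be the distribution under $P$ of the estimated benefit $\hat\theta_{\mathcal G}(Z)$. This is a random probability measure, and we write $Q_t=Q_{\mathcal F_t}$. For two such measures let
$$\mathsf d(Q,Q')=\sup_F|EF(Q)-EF(Q')|,$$
where $F$ ranges over the functionals that are 1-Lipschitz for the Wasserstein distance $\mathsf W_1$.

**Theorem 4.1.** *Let $n\gg d^{k-1-r}$ and $\varepsilon\le\rho\le1-\varepsilon$, with $\varepsilon>0$. Consider a design that follows $\rho$ and is balanced of order $r$. On an enlarged probability space there are $\sigma$-fields $\mathcal G_t\supset\mathcal F_t$ such that*
$$\frac1n\sum_{t=0}^{n-1}\mathsf d(Q_{\mathcal G_t},Q_t^\circ)\to0. \tag{4.1}$$
*If the design is $\varepsilon$-randomized, one may take $\mathcal G_t=\mathcal F_t$, and for all fixed $0\le x<y\le1$,*
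$$V_{\lfloor yn\rfloor}\le V^\circ_{\lfloor xn\rfloor}+o(1),\qquad V^\circ_{\lfloor yn\rfloor}\le V_{\lfloor xn\rfloor}+o(1). \tag{4.2}$$

*Proof.* See Appendix A.3. ∎

By (4.2), the two designs need asymptotically the same number of patients to reach a given precision. This conclusion also has a form that involves no prior.

**Corollary 4.1.** *Let $g$ range over any compact subset of $\{\|g\|\le R\}$. Suppose that an $\varepsilon$-randomized design satisfies the assumptions of Theorem 4.1 uniformly on that set. Then (4.2) holds for the minimax risks of estimating $\theta$.*

*Proof.* The parameter set is compact, the model is continuous in total variation, and the loss is convex. Each minimax risk is therefore the supremum of the Bayes risks. Apply each inequality in (4.2) to priors that are nearly least favorable for its left side. ∎

## 5. Optimal design for ethics: the ranked biased coin

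Let $0<\varepsilon<1/2$ and $\varepsilon\le\rho\le1-\varepsilon$. The *ranked biased coin design* is
$$\varphi_t(z)=\begin{cases}1-\varepsilon,&\hat\theta_{t-1}(z)>c_t,\\ \varepsilon,&\hat\theta_{t-1}(z)<c_t,\end{cases}$$
where $c_t$ and the probability at ties are chosen so that $P[\varphi_t]=\rho_t$. For $\rho\equiv1/2$, it favors $A$ when the patient's estimated benefit exceeds the population median. It follows $\rho$ by Doob's inequality, and it makes no attempt to balance or to explore.

**Theorem 5.1.** *Let $n\gg d^{k-1}$, and let $\Phi_I^*,\Phi_E^*$ refer to the ranked design. Every $\varepsilon$-randomized design following $\rho$ satisfies*
$$\Phi_I=\Phi_I^*+o(1),\qquad \Phi_E\le\Phi_E^*+o(1).$$
*For an arbitrary design following $\rho$, the same holds with $C\sqrt\varepsilon$ added to the right side of the inequality, where $C$ depends only on $R$. The ranked design also satisfies (4.2).*

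*Proof.* The claims on information and risk are Theorems 3.1 and 4.1 with $r=0$.

For $\varepsilon'\in\{0,\varepsilon\}$ and $x\in[\varepsilon',1-\varepsilon']$, put
$$L_{\varepsilon'}(u,x)=\max\{P[\varphi u]:\ \varepsilon'\le\varphi\le1-\varepsilon',\ P[\varphi]=x\}.$$
The maximum is attained by ranking on $u$, and equals
$$\varepsilon'P[u]+\min_c\{c(x-\varepsilon')+(1-2\varepsilon')P[(u-c)_+]\}.$$
It is therefore a 1-Lipschitz functional of the distribution of $u$. Raising or lowering $\varphi$, after clipping it if necessary, gives
$$|L_{\varepsilon'}(u,x)-L_{\varepsilon'}(u,x')|\le\|u\|\,|x-x'|^{1/2},\qquad 0\le L_0(u,x)-L_\varepsilon(u,x)\le\|u\|\sqrt{2\varepsilon}. \tag{5.1}$$

Let $\Gamma_{\varepsilon'}=n^{-1}\sum_tEL_{\varepsilon'}(\hat\theta^\circ_{t-1},\rho_t)$. The ranked design has $\Phi_E^*=n^{-1}\sum_tEL_\varepsilon(\hat\theta_{t-1},\rho_t)$, which is $\Gamma_\varepsilon+o(1)$ by Theorem 4.1.

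Now take any $\varepsilon'$-randomized design following $\rho$. Divide the trial into $J$ consecutive blocks $B_1,\dots,B_J$ of nearly equal length. Let $\bar\varphi_j$ and $\bar\rho_j$ be the averages of $\varphi_t$ and $\rho_t$ on $B_j$. The variables $\delta_t-P[\varphi_t]$ are bounded martingale differences, so $P[\bar\varphi_j]-\bar\rho_j\to0$ in probability.

For $t\in B_{j+1}$, the function $\bar\varphi_j$ is $\mathcal G_{t-1}$-measurable. Hence, uniformly in such $t$,
$$\frac1{|B_j|}\sum_{s\in B_j}E[\delta_s\theta(Z_s)]=E\,P[\bar\varphi_j\hat\theta_{\mathcal G_{t-1}}]\le EL_{\varepsilon'}(\hat\theta_{\mathcal G_{t-1}},\bar\rho_j)+o(1).$$
Average over $t$ and $j$, and use (4.1) and (5.1). This gives
$$\Phi_E\le\Gamma_{\varepsilon'}+\frac CJ+C\Big(\frac1n\sum_{j<J}\sum_{t\in B_{j+1}}|\rho_t-\bar\rho_j|\Big)^{1/2}+o(1).$$
The error terms vanish as $n\to\infty$ and then $J\to\infty$, by continuity of translations in $L^1$. Finally, $\Gamma_0\le\Gamma_\varepsilon+C\sqrt\varepsilon$ by (5.1). ∎

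**Remark 5.1.** Within the $\varepsilon$-randomized designs following $\rho$, the ranked design asymptotically maximizes $\omega\Phi_E+(1-\omega)\Phi_I$ for all $\omega\in[0,1]$ at once. No ethical weight has to be chosen. With $\varepsilon=0.05$ it randomizes patients 19:1 one way or the other, a skew that leaves an efficiency of 19% in a stratum of the model of [2].

Below the threshold, ranking can fail on every count.

**Proposition 5.1.** *Let $k\ge2$, $n=O(d^{k-1})$ and $\rho\equiv1/2$, with covariates uniform on $\{-1,1\}$. There are $\varepsilon>0$ and priors under which another $\varepsilon$-randomized design following $\rho$ improves on the ranked design by a fixed margin in each of $\Phi_E$, $\Phi_I$ and $V_n$.*

*Proof.* For a large constant $\Lambda$, choose $q=\lceil n/\Lambda\rceil$ monomials of order $k-1$ in $z^2,\dots,z^d$. Let $h$ combine them with independent $N(0,1/q)$ coefficients. Put
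$$g_A=1\{z^1=1\}(h-1),\qquad g_B=0 .$$
Only patients with $z^1=1$ who receive $A$ are informative. Let $m_t$ be their number at time $t$. The posterior covariance of $h$ differs from the prior covariance by a matrix of rank at most $m_t$, so $E\|\hat h_t\|^2\le Em_t/q$.

Since $\hat\theta_t$ vanishes on half of the population, the ranked design uses probability $\varepsilon$ where $\hat\theta_t<0$ and $1-\varepsilon$ where $\hat\theta_t>0$. By Chebyshev's inequality,
$$E(m_{t+1}-m_t)\le\varepsilon+\Pr\{\hat h_t(Z)\ge1\}\le\varepsilon+Em_t/q .$$
Thus $Em_n\le\gamma q$, where $\gamma=\varepsilon e^\Lambda$. Using $(x-1)_+\le x^2/4$, we obtain for the ranked design
$$\Phi_E\le\gamma/4,\qquad n\Phi_I\le\gamma q/2,\qquad V_n\ge(1-\gamma)/2 .$$

The competitor tosses a fair coin for $n_0=\lceil n/\sqrt\Lambda\rceil$ patients and ranks afterwards. Estimate the coefficient of a monomial $\chi$ by $(4/n_0)\sum(Y_t+1)\chi(Z_t)$, summing over the informative patients of the first stage. The total squared error has mean at most $8q/n_0\le C\Lambda^{-1/2}$, and posterior means do at least as well. Hence, with $\xi$ standard normal,
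$$\Phi_E\ge\tfrac12E(\xi-1)_+-C(\Lambda^{-1/4}+\varepsilon),\qquad n\Phi_I\ge\frac q2\log\frac{n_0}{8q},\qquad V_n\le C\Lambda^{-1/2}.$$
The middle inequality is the Gaussian rate-distortion bound. Take $\Lambda$ large and then $\varepsilon$ small. ∎

## 6. Discussion

In a small model, every imbalance visible in the information matrix is paid for. In a large one, the required balance is determined by the position of $n$ among the powers of $d$, and each further factor $d$ of patients releases one order. Beyond $d^{k-1}$, ethics and inference can conflict only through the schedule of group sizes.

The results have some limitations. They are of first order and concern absolute errors, so they are informative when $n$ is at most of the order of the number of parameters. The covariates are independent, $k$ is fixed and the errors are normal. Necessity is proved for target allocations and the information criterion. For $r\ge1$ we have characterized the targets that cost no information, but have not identified the most ethical adaptive design that is balanced of order $r$.

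## Appendix

### A.1. The information carried by one patient

Below, $\|\cdot\|_F$ is the Hilbert–Schmidt norm, and $|\cdot|$ applied to an array is its Euclidean norm.

**Lemma A.1.** *Let $h$ be a random element of $H_k$ with covariance operator $\Sigma$. Let $\iota(z)=I(h(z);h(z)+e)$, with $e$ an independent standard normal variable. For every $\eta>0$ there is $C_\eta=C(\eta,k,p_0)$ such that, for every $\varphi$ with values in $[0,1]$,*
$$|\operatorname{Cov}(\varphi,\iota)|\le\eta(1+\operatorname{tr}\Sigma)+C_\eta\{b_r(\varphi)+d^{k-1-r}\|\Sigma\|_F^2\}.$$

*Proof.* We may center $h$. Since
$$|\operatorname{Cov}(\varphi,\iota)|\le P[\iota]\le\tfrac12\log(1+\operatorname{tr}\Sigma),$$
it suffices to prove that $\operatorname{Cov}(\varphi,\iota)\to0$ along any sequence on which $\operatorname{tr}\Sigma$ is bounded and the term in braces tends to zero.

*Step 1: reduction to characteristic functions.* The value $\iota(z)$ is a functional of the law $\nu_z$ of $h(z)$. This functional is continuous on the weakly compact set of laws with second moment at most $K$. Indeed, the convolved densities $f$ are bounded by one and converge pointwise, and their entropy tails are controlled by $f\log(1/f)\le|y|f+e^{-|y|}$.

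By the Stone–Weierstrass theorem, the functional is uniformly close on this set to a real polynomial in finitely many values $\hat\nu(\pm t_a)$ of the characteristic function. Clip that polynomial to $[0,\frac12\log(1+K)]$, and approximate the result by another polynomial, uniformly on the whole polydisc. The profiles where $h(z)$ has variance above $K$ then contribute $O(K^{-1}\log(1+K))$ to the $L^1(P)$ error.

So $\iota$ is approximated, to any accuracy, by a fixed linear combination of functions
$$G(z)=\prod_a\hat\nu_z(t_a)=Ee^{\mathrm iH(z)},\qquad H=\sum_at_ah_a,$$
where the $h_a$ are independent copies of $h$. We must show that $\operatorname{Cov}(\varphi,G)\to0$.

Replacing $H$ by $H1\{\|H\|\le K\}$ changes $G$ by $O(K^{-2})$ and decreases the second moment operator. We therefore assume that $\|H\|\le C$. From now on $\Sigma=E[H\otimes H]$, and still $d^{k-1-r}\|\Sigma\|_F^2\to0$.

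*Step 2: expansion in differences.* For an index $\alpha=(j,l)$, formed by a covariate and one of its levels, let
$$x_\alpha(z)=1\{z^j=l\}-\Pr(Z^j=l),\qquad \Delta_\alpha f(z)=f(z\text{ with }z^j\text{ set to }l)-f(z).$$
For a tuple $u=(\alpha_1,\dots,\alpha_m)$ with distinct covariates, let $x_u$ and $\Delta_u$ be the corresponding products. By inclusion–exclusion, the component of order $m$ in the Hoeffding (ANOVA) decomposition of $G$ is
$$G^{(m)}=\frac1{m!}\sum_uP[\Delta_uG]\,x_u .$$

The quantity $\sum_mm\|G^{(m)}\|^2$ is half the sum, over the covariates, of the mean squared change in $G$ when that covariate is resampled. Since $x\mapsto e^{\mathrm ix}$ is 1-Lipschitz, it is at most $kE\|H\|^2$. High orders are thus uniformly negligible, and it suffices to treat each fixed $m\ge1$.

Color the covariates independently and uniformly with $m$ colors, and let $B_a$ contain the indices of color $a$. A sum over all tuples $u$ is $m^m$ times the expected sum over $B_1\times\dots\times B_m$. So we fix a coloring, restrict $u$ to this product, and prove uniformly that
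$$\sum_uP[\varphi x_u]\,P[\Delta_uG]\to0. \tag{A.1}$$

For nonempty $S\subset\{1,\dots,m\}$, let $u_S$ be the subtuple of $u$ with positions in $S$. Terms on different sets of covariates are orthogonal, and centering is a projection. Hence
$$\Big\|\sum_{u_S}c(u_S)x_{u_S}\Big\|\le|c|,\qquad\text{and by duality}\qquad\sum_uP[\varphi x_u]^2\le1. \tag{A.2}$$

With $Z$ independent of $H$, define the random arrays
$$D_S(u_S)=\Delta_{u_S}H(Z),\qquad X_S(u_S)=e^{\mathrm iD_S(u_S)}-1 .$$
Applying the substitutions $u_U$ to $Z$ multiplies $e^{\mathrm iH(Z)}$ by $\prod_{\emptyset\ne S\subset U}(1+X_S)$. Möbius inversion gives
$$P[\Delta_uG]=\sum_{\mathcal C}E\Big[e^{\mathrm iH(Z)}\prod_{S\in\mathcal C}X_S(u_S)\Big], \tag{A.3}$$
where $\mathcal C$ ranges over the families of nonempty sets whose union is $\{1,\dots,m\}$.

Each $\Delta_v$ is a bounded operator on $H_k$ that annihilates the Hoeffding components not containing all covariates of $v$. Hence $\sum_v\|\Delta_vH\|^2\le C\|H\|^2$. By (2.1) and Minkowski's inequality, every moment of $|D_S|$ is bounded, and so is every moment of $|X_S|\le|D_S|$. We treat the families in (A.3) one at a time.

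*Step 3: families containing a set $S$ with $|S|>r$.* Expand $H$ in an orthonormal basis of products $\chi$ of single-covariate contrasts. The second moment matrix of $D_S$ is
$$T_{vv'}=\sum_{\chi,\chi'}\Sigma_{\chi\chi'}\,P[\Delta_v\chi\,\Delta_{v'}\chi'].$$
The last factor is bounded. It vanishes unless $\chi$ involves all covariates of $v$, $\chi'$ involves all those of $v'$, and the two agree outside the covariates of $v$ and $v'$. Each sum therefore has at most $Cd^{k-|S|}$ nonzero terms, and each pair $(\chi,\chi')$ occurs in at most $C$ sums. By the Cauchy–Schwarz inequality,
$$\|T\|_F^2\le Cd^{k-1-r}\|\Sigma\|_F^2\to0 .$$

For a complex unit vector $c$, the bound $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ gives
$$E\Big|\sum_vc_vX_S(v)\Big|^2\le2\|T\|_F+\tfrac12E\Big[|D_S|^2\sum_v|c_v|^2D_S(v)^2\Big]\le2\|T\|_F+C\|T\|_F^{1/2}=:\lambda .$$
The last step uses $D_S(v)^2\le|D_S|\,|D_S(v)|$ and the Cauchy–Schwarz inequality. Note that $\lambda\to0$.

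Let $U$ be the union of the other members of $\mathcal C$, and put
$$y(u_U)=e^{\mathrm iH(Z)}\prod_{S'\in\mathcal C,\ S'\ne S}X_{S'}(u_{S'}).$$
For fixed $u_U$, duality shows that the sum of $|E[y(u_U)X_S(u_S)]|^2$ over the remaining indices is at most $\lambda E|y(u_U)|^2$. Also,
$$\sum_{u_U}E|y(u_U)|^2\le E\prod_{S'\ne S}|X_{S'}|^2\le C .$$
By (A.2), this family contributes at most $C\sqrt\lambda$ to (A.1).

*Step 4: families whose members all have at most $r$ elements.* These occur only if $r\ge1$. For any fixed $q$ and $s_1,\dots,s_q\in H_r$,
$$|\operatorname{Cov}(\varphi,s_1\cdots s_q)|\le C\,b_r(\varphi)^{1/2}\prod_a\|s_a\|. \tag{A.4}$$
By polarization, it is enough to check this for $s^q$ with $\|s\|\le1$, and the case $q=1$ is immediate. For $q\ge2$, clipping $s$ at $\pm K$ and using (2.1) gives the bound $C\{K^{q-1}b_r(\varphi)+K^{1-q}\}$, which we optimize in $K$. Complex scores are handled by taking real and imaginary parts.

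Let $U$ now be the set of positions lying in at least two members of $\mathcal C$. Fix $H$, $Z$ and $u_U$. Summing $x_u\prod_SX_S(u_S)$ over the other indices gives
$$x_{u_U}\prod_{S\in\mathcal C}s_S,\qquad s_S=\sum_{u_{S\setminus U}}X_S(u_S)\,x_{u_{S\setminus U}}.$$
This is a product of boundedly many scores of order $r$, and its mean is zero. By (A.2), $\|s_S\|\le y_S(u_{S\cap U})$, where $y_S(u_{S\cap U})$ is the Euclidean norm of the corresponding slice of $X_S$.

Every index in $u_U$ occurs in at least two of the $y_S$. Applying the Cauchy–Schwarz inequality to one index at a time gives
$$\sum_{u_U}\prod_Sy_S(u_{S\cap U})\le\prod_S|X_S| .$$
By (A.4), this family contributes at most $C\,b_r(\varphi)^{1/2}$ to (A.1). This proves (A.1). ∎

### A.2. Proof of Theorem 3.1(i)

A *side variable* is generated from $g$ and independent randomness, and is not shown to the design. A *reference patient* has a treatment fixed before the profile is seen. We use the same symbol for a design and for its data.

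**Lemma A.2.** *Let $n\gg d^{k-1-r}$. Let $\mathcal D$ be a design with nonrandom final group sizes $n_A,n_B$, where $n_A+n_B\le2n$, and with $\sum_tEb_r(\varphi_t)=o(n)$. Let $\mathcal R$ consist of reference patients in groups of the same sizes. Then, uniformly over side variables $U$,*
$$I(g;\mathcal D\mid U)-I(g;\mathcal R\mid U)=o(n).$$

*Proof.* Choose $s_0$ with $d^{k-1-r}\ll s_0\ll n$. Let $U'=(s,sg+B_s)$, where $s$ is uniform on $[0,s_0]$ and $B$ is a standard Brownian motion in $H_k^2$, both independent of everything else. Conditioning also on $U'$ changes each of the two informations by at most $I(g;U'\mid U)\le s_0R^2/2=o(n)$.

Given any other data, the posterior mean of $g$, as a process in $s$, satisfies the filtering equation $d\hat g_s=\Sigma_s\,d\tilde B_s$. Here $\Sigma_s$ is the posterior covariance and $\tilde B$ is the innovation Brownian motion [6, 7]. By Itô's isometry, every posterior below has covariance $\Sigma$ with
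$$E\|\Sigma\|_F^2\le R^2/s_0,\qquad E\operatorname{tr}\Sigma\le R^2. \tag{A.5}$$

Let $\mathcal D_t$ follow $\mathcal D$ for $t$ patients and then fill both groups with reference patients. These designs interpolate between $\mathcal R$ and $\mathcal D$. To compare $\mathcal D_t$ with $\mathcal D_{t-1}$, condition on $(\mathcal F_{t-1},U,U')$, and let $x,y$ be the numbers of places left in the two groups. If one of them is zero, the two designs coincide.

Otherwise, let $J_A(z)$ be the information in one patient with profile $z$ on $A$, together with $(x-1,y)$ reference patients. Define $J_B$ symmetrically. Both $P[J_A]$ and $P[J_B]$ equal the information in $(x,y)$ reference patients. The conditional difference of informations is therefore
$$\operatorname{Cov}(\varphi_t,J_A)-\operatorname{Cov}(\varphi_t,J_B).$$

By the chain rule, $J_A$ is a constant plus the expectation of the function $\iota$ of Lemma A.1, computed for the posterior of $g_A$ after those reference patients. The same applies to $J_B$. By Lemma A.1 and (A.5), the expected modulus of the difference is at most
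$$2\eta(1+R^2)+2C_\eta\{Eb_r(\varphi_t)+R^2d^{k-1-r}/s_0\}.$$
Sum over $t$, let $n\to\infty$, and then let $\eta\to0$. ∎

Now consider the design $\mathcal D$ of Theorem 3.1(i), and put $a_t=\lceil\sum_{s\le t}\rho_s\rceil$. Choose integers $w=o(n)$ such that the events
$$\mathcal E_t=\Big\{\Big|\sum_{s\le t}\delta_s-a_t\Big|<w\Big\}$$
satisfy $\max_t\Pr(\mathcal E_t^c)\to0$ under both $\mathcal D$ and $\mathcal D^\circ$.

Let $\mathcal D^{[t]}$ have group sizes $a_t+w$ and $t-a_t+w$. It follows $\mathcal D$ until time $t$, or until a group is full if that happens earlier, and is then completed with reference patients. On $\mathcal E_t$ it contains $\mathcal F_t$ and fewer than $2w$ additional patients per arm. Define $\mathcal D^{\circ[t]}$ likewise. Lemma A.2 applies to every sequence of times $t$, so
$$\eta_n:=\frac1n\max_{t\le n}\sup_U\big|I(g;\mathcal D^{[t]}\mid U)-I(g;\mathcal D^{\circ[t]}\mid U)\big|\to0. \tag{A.6}$$

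Adding $N$ patients, with $N$ determined by the past, adds at most $\frac12E[N\|g\|^2]$ to the information. Comparing $\mathcal D^{[n]}$ and $\mathcal F_n$ with their common initial part gives
$$|I(g;\mathcal D^{[n]})-I(g;\mathcal F_n)|\le C\{w+n\Pr(\mathcal E_n^c)^{1/2}\}=o(n).$$
The same holds for $\mathcal D^\circ$, and (A.6) completes the proof. ∎

### A.3. Proof of Theorem 4.1

*Step 1: from information to posterior means.* We construct a side variable $W$ with $I(g;W)=o(n)$ and
$$\max_t\mathsf d\big(Q_{\mathcal D^{[t]},W},\,Q_{\mathcal D^{\circ[t]},W}\big)\to0. \tag{A.7}$$

Fix an integer $M$ and put $q=M^4$. Let $\theta^M$ be $\theta$ clipped at $\pm M$ and rounded to a multiple of $1/M$, and let $\zeta=(\theta^M+M)/(2M)\in[0,1]$. A *probe* reveals a fresh profile $Z'$ and the value $\zeta(Z')$. Let $W_j$ consist of $j$ probes.

Choose positive integers with $n\eta_n\ll m'\ll m\ll n$. Let $W=(J,W_J)$, with $J$ uniform on $\{0,\dots,m-1\}$. Then $I(g;W)\le m\log(2M^2+1)=o(n)$.

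Fix $c\in[0,1]^q$ with $\sum_ic_i\le1$. A *test* reveals $q$ fresh profiles and a sign with mean $\sum_ic_i\zeta(Z_i')$. Given $\mathcal G$, its information is $K(\mathcal G)-K_0$, where $K_0$ does not depend on $\mathcal G$,
$$K(\mathcal G)=E\,\kappa\Big(\sum_ic_i\hat\zeta_{\mathcal G}(Z_i')\Big),\qquad \kappa(x)=\log2-\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)},$$
and $\hat\zeta_{\mathcal G}=E[\zeta\mid\mathcal G]$. The functional $K$ decreases as $\mathcal G$ grows.

Let $\mathcal T$ consist of $m'$ tests, and let $\mathcal X$ be either of the two data sets in (A.6). A test can be simulated from $q$ probes, so the chain rule gives
$$m'\{K(\mathcal X,W_{j+qm'})-K_0\}\le I(g;\mathcal T\mid\mathcal X,W_j)\le m'\{K(\mathcal X,W_j)-K_0\}.$$
The middle term equals
$$I(g;\mathcal T\mid W_j)+I(g;\mathcal X\mid W_j,\mathcal T)-I(g;\mathcal X\mid W_j).$$
By (A.6), it changes by at most $2n\eta_n$ from one data set to the other. Averaging over $j$, we obtain uniformly in $t$
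$$|K(\mathcal D^{[t]},W)-K(\mathcal D^{\circ[t]},W)|\le\frac{2n\eta_n}{m'}+\frac{qm'}m\log2\to0. \tag{A.8}$$

The functions $y\mapsto\kappa(c\cdot y)$ span a dense subspace of $C([0,1]^q)$. Indeed, a signed measure annihilating them annihilates every monomial of even total degree, by the power series. These monomials span an algebra that contains the constants and separates points. So (A.8) extends to the expectation of every continuous function of $(\hat\zeta(Z_i'))_{i\le q}$, uniformly over compact families of such functions.

The empirical measure of the posterior means of $\theta^M(Z_1'),\dots,\theta^M(Z_q')$ lies within expected $\mathsf W_1$ distance $C/M+M/\sqrt q\le C'/M$ of $Q$. Its 1-Lipschitz functionals form, up to additive constants, a precompact family. Hence the upper limit of the left side of (A.7) is $O(1/M)$. Letting $M$ grow sufficiently slowly with $n$ proves (A.7) and preserves $I(g;W)=o(n)$.

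*Step 2: definition of $\mathcal G_t$.* Draw the completing patients, in order, from two fixed sequences of reference patients, one for each arm. Let $U$ consist of $W$ and the first $2w$ members of each sequence. Then $I(g;U)=o(n)$.

Let $\mathcal G_t$ be generated by $\mathcal F_t$, by $W$ and, on $\mathcal E_t$, by the patients completing $\mathcal D^{[t]}$. Thus
$$\mathcal F_t\subset\mathcal G_t\subset\sigma(\mathcal F_t,U).$$
Both $\mathcal G_t$ and $\sigma(\mathcal D^{[t]},W)$ contain the event $\mathcal E_t$, and they agree on it. Defining $\mathcal G_t^\circ$ likewise, we get from (A.7)
$$\max_t\mathsf d(Q_{\mathcal G_t},Q_{\mathcal G_t^\circ})\to0. \tag{A.9}$$

*Step 3: removing the side information.* Consider an $\varepsilon$-randomized design. The chain rule gives
$$\sum_tI(U;Y_t\mid\mathcal F_{t-1},Z_t,\delta_t)=I(U;\mathcal F_n)\le I(g;U).$$
For two densities $f,f'$, the Cauchy–Schwarz inequality and the bound of squared Hellinger distance by Kullback–Leibler divergence yield
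$$\Big|\int y(f-f')\Big|^2\le2\,\mathrm{KL}(f\,\|\,f')\int y^2(f+f').$$
Apply this to the predictive densities of $Y_t$ with and without $U$. Each arm has probability at least $\varepsilon$ at every profile, so
$$\frac1n\sum_{t=0}^{n-1}E\,P\big[|\hat\theta_{\mathcal F_t,U}-\hat\theta_t|\big]\le\frac C\varepsilon\Big\{\frac{I(g;U)}n\Big\}^{1/2}\to0 .$$
By Jensen's inequality, the same holds with $\mathcal G_t$ in place of $(\mathcal F_t,U)$. Applied to $\mathcal D^\circ$, this turns (A.9) into (4.1). If $\mathcal D$ is $\varepsilon$-randomized, it also allows us to replace $\mathcal G_t$ by $\mathcal F_t$.

*Step 4: the risks.* We have $V_t=E\|\theta\|^2-E\int x^2\,dQ_t(x)$, and $E\int x^4\,dQ_t\le C$ by (2.1). Truncating $x^2$ in (4.1) gives $n^{-1}\sum_t|V_t-V_t^\circ|\to0$. Both risks are nonincreasing in $t$, so averaging over $\lfloor xn\rfloor\le t<\lfloor yn\rfloor$ proves (4.2). ∎

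## References

[1] Baldi Antognini, A. and Zagoraiou, M. (2011). The covariate-adaptive biased coin design for balancing clinical trials in the presence of prognostic factors. *Biometrika* **98** 519–535.

[2] Baldi Antognini, A. and Zagoraiou, M. (2012). Multi-objective optimal designs in comparative clinical trials with covariates: The reinforced doubly adaptive biased coin design. *Ann. Statist.* **40** 1315–1345.

[3] Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Sci.* **67** 1329–1349.

[4] Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

[5] De, A. and Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *Proc. 46th ACM Symposium on Theory of Computing*.

[6] El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* **68** 7423–7426.

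[7] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

[8] Kane, D. M. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.* **45** 1612–1679.

[9] Korada, S. B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inform. Theory* **57** 2440–2450.

[10] Lindley, D. V. (1956). On a measure of the information provided by an experiment. *Ann. Math. Statist.* **27** 986–1005.

[11] Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19** 385–403.

[12] Morrison, T. P. and Owen, A. B. (2022). Multivariate tie-breaker designs. arXiv:2202.10030.

[13] O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

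[14] Raghavan, M., Slivkins, A., Vaughan, J. W. and Wu, Z. S. (2020). Greedy algorithm almost dominates in smoothed contextual bandits. arXiv:2005.10624.

[15] Singhvi, P., Zou, Y. and Bhattacharjee, A. (2026). Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.

[16] Zhang, L.-X., Hu, F., Cheung, S. H. and Chan, W. S. (2007). Asymptotic properties of covariate-adjusted response-adaptive designs. *Ann. Statist.* **35** 1166–1182.
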